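# Parameter Expansion With Finitely Many Transformations

Claude

*Autonomous unpublished manuscript*

When the Haar step of parameter-expanded data augmentation (PX-DA) is hard to carry out, the expansion parameter can be confined to a fixed set of $N$ values. We ask how much of the acceleration survives. In the Gaussian example of Liu and Wu, ordinary data augmentation has relaxation time $T$ and the Haar algorithm gives independent draws. We show that the best $N$ translations give relaxation time of order $T^{1/N}$, uniformly in $N\ge2$. For fixed $N\geq 3$, the best $N$ affine maps give $(\log T)^{2/(N-1)}$, up to powers of $\log\log T$. Three explicit Möbius maps give a bounded relaxation time. These results follow from bounds for general models in which the transformations act on one real coordinate of the missing data, under conditions on the density of that coordinate and on its relation to the parameter. For probit regression with a flat prior and nonseparated data, three transformations come within a universal constant factor of the Haar algorithm.

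KEY WORDS: Affine group; Data augmentation; Diophantine approximation; Haar measure; Local spectral gap; Markov chain Monte Carlo; Rate of convergence.

## 1. INTRODUCTION

The data augmentation (DA) algorithm of Tanner and Wong (1987) is slow when the missing data and the parameter nearly determine each other. Liu and Wu (1999) and Meng and van Dyk (1999) weakened this dependence by transforming the missing data at random between the two conditional draws. Liu and Wu proved that any proper prior on the transformations that is independent of the parameter is at least as good as no expansion. They also proved that the Haar measure is best when the transformations form a suitable group. Hobert and Marchev (2008) extended these orderings to asymptotic variances, and Khare and Hobert (2011) compared individual eigenvalues.

The Haar step requires a draw from a distribution on the group, which may be awkward. Near the end of their article, Liu and Wu suggested restricting the expansion parameter to a finite subset and enumerating it. The orderings place the resulting algorithm somewhere between DA and Haar PX-DA, and these two can be arbitrarily far apart. How fast can the algorithm be with $N$ transformations, and which ones should be used? Finite groups have been studied for label switching (Hobert, Roy, and Robert 2011) and on finite state spaces (Choi, Lim, and Wang 2025), but we know of no treatment of this question.

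In this article we answer it for transformations of one real coordinate, the setting of scalar location and scale expansions. By Lie's classification, a transitive Lie group of transformations of the line is, locally and up to a change of coordinate, the translation, affine, or Möbius group (Olver 1995). All three have the same orbits, so a full conditional draw along an orbit cannot distinguish them. Their finite subsets turn out to behave very differently.

Related phenomena are known for random walks. The dependence of the spectral gap of an abelian Cayley graph on its degree was studied by Alon and Roichman (1994) and Friedman, Murty, and Tillich (2006). Deterministic jumps can greatly speed up a local walk (Chung, Diaconis, and Graham 1987; Chatterjee and Diaconis 2020; He, Pham, and Xu 2022). Finitely many rational affine maps in one dimension do not give expanders (Klawe 1984), whereas Möbius maps can (Bourgain and Yehudayoff 2013). Our main technical contribution is the exact exponent for the best $N$ affine maps. For Möbius maps we rely on a theorem of Boutonnet, Ioana, and Salehi Golsefidy (2017).

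Section 2 gives the answer in a Gaussian example. Section 3 defines the algorithm and reduces its analysis to inequalities on the line. Section 4 treats translations, and Section 5 treats affine and Möbius maps. Section 6 applies the results to probit regression, and Section 7 discusses their scope.

## 2. A SIMPLE EXAMPLE

Following Liu and Wu (1999), let
$$\mathbf y|\theta,\mathbf z\sim \mathrm N(\theta+\mathbf z,1),\qquad \mathbf z\sim \mathrm N(0,D),$$
with a flat prior on $\theta$. The *relaxation time* of an algorithm is $1/(1-\text{rate})$. It equals $T=1+D$ for the DA algorithm and 1 for the Haar algorithm. The standardized missing value $x=\mathbf z/\sqrt D$ has posterior distribution $\mathrm N(0,1)$, and a DA iteration moves it by about $T^{-1/2}$.

A heuristic shows what to expect from the two maps $x$ and $x+a$. Smooth functions of $x$ now relax in about $a^{-2}$ iterations. Functions of period $a$ are unaffected by the expansion and need about $Ta^2$ iterations. The best compromise is $T^{1/2}$. The general answer is as follows.

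**Corollary 1.** Let $\tau_N$ be the infimum of the relaxation time over all priors, independent of $\theta$, with at most $N$ atoms in a given group. Put $\mathcal L=3+\log T$.

1. For the maps $x+b$ and $N\ge2$,
$$cT^{1/N}\le\tau_N\le CT^{1/N}.$$
2. For the maps $ax+b$ and $N\ge3$,
$$c_N\frac{\mathcal L^{2/(N-1)}}{(\log\mathcal L)^{3}}\le\tau_N\le C_N\,\mathcal L^{2/(N-1)}(\log\mathcal L)^2 .$$
3. For the Möbius maps and $N\ge3$, we have $\tau_N\le C$. The uniform prior on $x$, $x+1/2$, and $-1/x$ satisfies this bound.

Here $c$ and $C$ are positive absolute constants, and $c_N$ and $C_N$ depend only on $N$. The corollary is derived from the general theorems in Section 5.4.

## 3. EXPANSION WITH A FINITE PRIOR

### 3.1 The Algorithm and Two Conditions

All expectations are conditional on the observed data $\mathbf y$. Write the missing data as $\mathbf z=(x,r)$, where $x\in\mathbb R$ is the position and $r$ labels the orbit. Let $\pi_r$ be the posterior density of $x$ given $r$. A finite prior $p$ gives masses $p_1,\dots,p_N$ to transformations $t_1,\dots,t_N$ of $x$. A Möbius map may have a pole, which is a null set and can be ignored. Put
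$$q_j(w)=p_j\,\pi_r(t_j(w))\,|t_j'(w)|.$$
Scheme 1.1 of Liu and Wu then takes the following form.

*Scheme F:*

1. Draw $(x,r)\sim f(\mathbf z|\theta,\mathbf y)$.
2. Draw $i$ from $p$ and set $w=t_i^{-1}(x)$. Draw $j$ with probability proportional to $q_j(w)$, and set $\mathbf z'=(t_j(w),r)$.
3. Draw $\theta\sim f(\theta|\mathbf z',\mathbf y)$.

This is the DA algorithm with missing data $\mathbf w=(w,r)$. Its Dirichlet form and relaxation time are therefore
$$\mathcal E_p(F)=E\operatorname{var}\{F(\theta)|\mathbf w\},\qquad \tau_p=\sup_F\frac{\operatorname{var}F(\theta)}{\mathcal E_p(F)}\ge1$$
(Liu, Wong, and Kong 1994). The Haar algorithm for the translations of $x$ redraws $x$ from $\pi_r$. Its Dirichlet form is $\mathcal E_H(F)=E\operatorname{var}\{F(\theta)|r\}\ge\mathcal E_p(F)$. A reverse inequality $\mathcal E_H\le\Psi\mathcal E_p$ implies $\tau_p\le\Psi\tau_H$.

*Condition (a).* There are constants $\kappa\in(0,1]$ and $B_K<\infty$, $K>0$, such that for every $r$:

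- $1/B_K\le\pi_r\le B_K$ on $[-K,K]$;
- $\pi_r(x')\le e^{-\kappa|x'-x|}\pi_r(x)$ whenever $1\le x\le x'$ or $x'\le x\le-1$.

*Condition (b).* For some $h\in(0,1]$ and every $r$, the complete-data posteriors $f(\theta|x,r,\mathbf y)$ and $f(\theta|x',r,\mathbf y)$ are within total variation distance $1/2$ whenever $|x|,|x'|\le10$ and $|x-x'|\le h$.

Condition (a) fixes the units of $x$ and gives $\pi_r(x)\le Ce^{-\kappa|x|}$. Upper bounds will be expressed through $h$, and lower bounds through
$$\delta=E\operatorname{var}(x|\theta),$$
which we take to be positive. Write $\mathcal L_t=3+\max\{0,\log(1/t)\}$.

From now on, $c$ and $C$ are positive constants that depend only on the constants in Condition (a). Subscripts indicate further dependence. The distance from $t$ to the nearest integer is $\langle t\rangle$. We use Dirichlet's theorem in the following form (Cassels 1957, chap. 1): for real $\beta_1,\dots,\beta_d$ and real $Q\ge1$, some integer $1\le q\le Q^d$ has $\langle q\beta_j\rangle\le1/Q$ for all $j$.

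### 3.2 Reduction to a Single Orbit

For fixed $r$, we regard a function $g(\mathbf z)$ as a function of $x$. Let $\|\cdot\|_K$ be the norm of $L^2([-K,K],dx)$, and define
$$\omega(a)=\|g(\cdot+a)-g\|_9,\qquad V(g)=\min_m\|g-m\|_4^2 .$$
Given $r$, the pair $(i,w)$ has density $q_i(w)$. Hence
$$\mathcal D(g):=E[\operatorname{var}(g|\mathbf w)|r]=\int\min_m\sum_jq_j(w)\{g(t_j(w))-m\}^2dw. \tag{1}$$
Also put $\mathcal D_{ij}(g)=\int\min(q_i,q_j)\,(g\circ t_i-g\circ t_j)^2dw$.

**Lemma 1.** For every square-integrable $g(\mathbf z)$,
$$\tfrac12\max_{i<j}\mathcal D_{ij}(g)\le\mathcal D(g)\le\sum_{i<j}\mathcal D_{ij}(g) \tag{2}$$
and
$$\operatorname{var}(g)/\tau_p\le4\{E\mathcal D(g)+E\operatorname{var}(g|\theta)\}. \tag{3}$$
If $g=E\{F(\theta)|\mathbf z\}$ and $v=E[\operatorname{var}\{F(\theta)|\mathbf z\}|r]$, then
$$\mathcal E_H(F)=E\{v+\operatorname{var}(g|r)\},\qquad \mathcal E_p(F)=E\{v+\mathcal D(g)\}. \tag{4}$$
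Under Conditions (a) and (b), this $g$ also satisfies
$$\omega(a)^2\le Cv\quad\text{for }|a|\le h. \tag{5}$$

*Proof.* With $g_j=g(t_j(w))$, the integrand in (1) equals $\sum_{i<j}q_iq_j(g_i-g_j)^2/\sum_lq_l$. This gives the upper bound in (2). For the lower bound, discard all but two terms before minimizing.

For (3), let $\operatorname{var}g=1$ and call the two terms in braces $A$ and $A'$. We may assume $A'\le1/2$. The function $F=E(g|\theta)$ has variance $1-A'\ge 1/2$. Its $L^2$ distance from $E(g|\mathbf w)$ is at most $\sqrt A+\sqrt{A'}$, so $\mathcal E_p(F)\le2(A+A')$.

Equation (4) is the conditional variance decomposition, because $\theta$ and $\mathbf w$ are independent given $\mathbf z$.

Finally, two posteriors as in Condition (b) have a common part of mass at least $1/2$. Integrate the inequality $\{g(x)-g(x')\}^2\le2\{F-g(x)\}^2+2\{F-g(x')\}^2$ over this part to get
$$\{g(x)-g(x')\}^2\le4\operatorname{var}(F|x,r)+4\operatorname{var}(F|x',r).$$
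Setting $x'=x+a$ and integrating over $[-9,9]$ proves (5). ∎

By (4), the inequality $\mathcal E_H\le(1+\Psi)\mathcal E_p$ follows once we show, for almost every $r$, that
$$\operatorname{var}(g|r)\le\Psi\{\mathcal D(g)+v\}. \tag{6}$$

### 3.3 Two Inequalities on the Line

In this section, Condition (a) holds and $g\in L^2(\pi_r)$. The first lemma disposes of the tails.

**Lemma 2.** If the maps $x$ and $x+\ell$, with $0<\ell\le1$, each have prior mass at least $1/4$, then
$$\operatorname{var}(g|r)\le CV(g)+C\ell^{-2}\mathcal D(g).$$

*Proof.* Subtract a constant so that $V(g)=\|g\|_4^2$, and let $A(s)=\int_s^\infty g^2\pi_r$. We have
$$g(x)^2\le C\ell^{-1}\{g(x)-g(x-\ell)\}^2+e^{\kappa\ell/2}g(x-\ell)^2,$$
and $\pi_r(x)\le e^{-\kappa\ell}\pi_r(x-\ell)$ for $x\ge1+\ell$. By (2), it follows that
$$A(s+\ell)\le C\mathcal D(g)/\ell+e^{-\kappa\ell/2}A(s),\qquad s\ge1.$$
For $s\in[1,2]$, this gives
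$$c\ell A(3)\le C\mathcal D(g)/\ell+\int_s^{s+\ell}g^2\pi_r.$$
Integration over $s\in[1,2]$ yields $A(3)\le C\ell^{-2}\mathcal D(g)+C\|g\|_4^2$. The left tail is treated in the same way, and $\pi_r$ is bounded on $[-3,3]$. ∎

The second lemma turns a bound on a characteristic function into a bound on $V(g)$.

**Lemma 3.** Let $h\le\ell\le1$, and let $\mu$ be a distribution on $[0,\ell]$ such that, for some $\eta>0$ and all real $\xi$,
$$\int|e^{i\xi a}-1|^2\mu(da)+\min(1,h^2\xi^2)\ge\eta\min(1,\ell^2\xi^2). \tag{7}$$
Put $\Omega=\int\omega^2d\mu+\omega(\ell)^2+\sup_{0\le a\le h}\omega(a)^2$. Then
$$V(g)\le C(\eta^{-1}+\ell^{-2})\,\Omega+C\ell^2\eta^{-1}\operatorname{var}(g|r).$$

*Proof.* Center $g$ under $\pi_r$. Let $G=\chi g$, where $\chi$ equals 1 on $[-5,5]$, vanishes outside $[-6,6]$, and is linear in between. For $0\le a\le\ell$,
$$\int_{\mathbb R}\{G(x+a)-G(x)\}^2dx\le2\omega(a)^2+C\ell^2\operatorname{var}(g|r). \tag{8}$$

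Let $\bar G(x)=\ell^{-1}\int_0^\ell G(x+a)\,da$. The map $G\mapsto G-\bar G$ has a Fourier multiplier of modulus at most $2\min(1,\ell|\xi|)$. Moreover,
$$\min(1,h^2\xi^2)\le Ch^{-1}\int_0^h|e^{i\xi a}-1|^2da.$$
Plancherel's identity, (7), and (8) therefore give
$$\int(G-\bar G)^2\le C\eta^{-1}\{\Omega+\ell^2\operatorname{var}(g|r)\}.$$
On $[-4,4]$, we have $G=g$ and $\bar G'=\{g(\cdot+\ell)-g\}/\ell$. The Poincaré inequality for an interval gives $V(\bar G)\le C\ell^{-2}\omega(\ell)^2$, and the result follows. ∎

## 4. THE TRANSLATION GROUP

The next two proofs adapt the pigeonhole and random-generator arguments that are standard for cyclic groups.

**Theorem 1.** Under Condition (a), every prior on $N$ translations has $\tau_p\ge c\,\delta^{-1/N}$, with $c$ independent of $N$.

*Proof.* We may assume $\delta\le1$. Let $t_j(x)=x+a_j$, and take $g=e^{i\xi x}$ with $\xi\ge1$. Because $\pi_r\ge c$ on $[-1,1]$, we have $\operatorname{var}g\ge c$. Also, $E\operatorname{var}(g|\theta)\le\xi^2\delta$. To bound $\mathcal D(g)$, predict $g$ by $e^{i\xi(w+a_1)}$. Applying (3) to the real and imaginary parts gives
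$$1/\tau_p\le C\Big\{\xi^2\delta+\max_j|e^{i\xi(a_j-a_1)}-1|^2\Big\}. \tag{9}$$
Let $Q=\delta^{-1/(2N)}$. Dirichlet's theorem provides an integer $1\le\xi\le Q^{N-1}$ with $\langle\xi(a_j-a_1)/2\pi\rangle\le1/Q$ for all $j$. Both terms in (9) are then at most $C\delta^{1/N}$. ∎

**Theorem 2.** Under Conditions (a) and (b), for every $N\ge2$ there is a prior on $N$ translations with $\mathcal E_H\le Ch^{-2/N}\mathcal E_p$, where $C$ is independent of $N$.

*Proof.* Let $c_1\in(0,1]$ be a small constant, to be fixed at the end. Condition (b) persists when $h$ is decreased, so we may assume $h\le c_1^2$ at the cost of a factor $c_1^{-2}$. Put
$$\ell=c_1h^{1/N},\qquad M=\ell/h\ge1,\qquad n=N-2,\qquad \epsilon=M^{-1/(n+1)}/5 .$$

There are $a_1,\dots,a_n\in[0,1]$ such that
$$\sum_j\langle ma_j\rangle^2\ge n\epsilon^2\quad\text{for all integers }1\le m<\epsilon M. \tag{10}$$
Indeed, for $n=0$ there is no such $m$. For $n\ge1$, take the $a_j$ independent and uniform. The probability that (10) fails for a given $m$ is at most the volume of an $n$-dimensional ball of radius $\epsilon\sqrt n$, which is at most $(5\epsilon)^n$. The total failure probability is thus at most $\epsilon M(5\epsilon)^n=1/5$.

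Give mass $1/4$ to each of the shifts $0$ and $\ell$, and mass $1/(2n)$ to each shift $\ell a_j$. If $n=0$, give $0$ and $\ell$ mass $1/2$ each.

We verify (7) with $\mu=p$ and $\eta=\epsilon^2$. With $\zeta=\ell|\xi|/2\pi$, its left side is at least
$$4\langle\zeta\rangle^2+\frac8n\sum_j\langle\zeta a_j\rangle^2+\min\{1,(2\pi\zeta/M)^2\},$$
where the middle term is absent if $n=0$. The first term suffices when $\zeta\le1/2$. Suppose that $\zeta>1/2$ and that the sum is less than $\epsilon^2$. The integer $m$ nearest to $\zeta$ then satisfies $1\le m<\epsilon M$ and $|\zeta-m|<\epsilon/2$. This is impossible if $n=0$. Otherwise, the root mean square of the $\langle ma_j\rangle$ is less than $\epsilon/\sqrt8+\epsilon/2<\epsilon$, which contradicts (10).

Next we bound $\Omega$. Let index 1 denote the shift 0. Because $p_1\ge1/4$, any numbers $g_j$ and $m$ satisfy $\sum_jp_j(g_j-g_1)^2\le10\sum_jp_j(g_j-m)^2$. Restricting (1) to $|w|\le9$ therefore gives $\int\omega^2dp\le C\mathcal D(g)$. Together with (5), this shows that $\Omega\le C\{\mathcal D(g)+v\}$.

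Since $\eta\ge h^{2/N}/25$, Lemmas 2 and 3 yield
$$\operatorname{var}(g|r)\le Cc_1^{-2}h^{-2/N}\{\mathcal D(g)+v\}+Cc_1^2\operatorname{var}(g|r),$$
with $C$ independent of $c_1$ and $N$. Choosing $c_1$ so that $Cc_1^2\le1/2$ proves (6). ∎

*Remark 1.* An equally spaced grid is a poor choice. Suppose that the spacing is $a$ and that $\delta\le1$. Apply (9) once with $\xi=1$, and once with the least multiple of $2\pi/a$ that is at least 1. Whatever the weights,
$$1/\tau_p\le C\{\delta+\min(N^2a^2,\delta/a^2)\}\le CN\sqrt\delta .$$
In the example of Section 2, a grid thus needs at least order $\sqrt T$ points for a bounded relaxation time. With well-placed translations, order $\log T$ points are necessary and sufficient.

## 5. NONCOMMUTATIVE GROUPS

For $u=(u_1,\dots,u_k)$ and $n\in\mathbb Z^k$, write $u^n=\prod_iu_i^{n_i}$ and $|n|=\sum_i|n_i|$.

### 5.1 A Lower Bound for Affine Maps

A dilation changes the frequency of a wave, so the test function of Theorem 1 no longer serves. We use a slowly varying superposition of waves instead. This is a quantitative form of the principle that amenable groups do not produce expanders (Lubotzky and Weiss 1993).

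**Theorem 3.** Under Condition (a), every prior on $N\ge3$ invertible affine maps has
$$\tau_p\ge c_N\,\mathcal L_\delta^{2/(N-1)}(\log\mathcal L_\delta)^{-3}.$$

*Proof.* Put $k=N-1$, and let $R$ be an integer that exceeds a large constant depending on $N$. Define
$$\epsilon=R^{-2k-1},\qquad L=\lceil R\log(1/\epsilon)\rceil,\qquad \mathcal B=\{n\in\mathbb Z^k:|n|\le L+2\}.$$
The size $\Phi$ of $\mathcal B$ is at most $(2L+5)^k\le R^{2k}$, so $\epsilon\Phi\le1/R$.

*Step 1: The test function.* Order the atoms by absolute slope, and cut the list into clusters wherever two consecutive absolute slopes have ratio greater than $\epsilon^{-4}$. For each atom that is not first in its cluster, record the ratio of its absolute slope to that of the first. Padding with ones, we obtain $u_1,\dots,u_k\in[1,\epsilon^{-4N}]$. For $i$ and $j$ in the same cluster,
$$t_jt_i^{-1}(x)=\pm u^{e}x+b_{ij}\quad\text{for some }e\in\mathbb Z^k\text{ with }|e|\le2.$$

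Let $A=\epsilon^{-4N(L+2)}$, so that $1/A\le u^n\le A$ on $\mathcal B$. By Dirichlet's theorem, there is an integer $1\le q\le\epsilon^{-N^2\Phi}$ such that $\xi=2Aq/\epsilon$ satisfies
$$\langle\xi u^nb_{ij}/2\pi\rangle\le\epsilon \tag{11}$$
for all $n\in\mathcal B$ and all such pairs $i,j$. Set
$$\varphi(n)=\max(e^{-|n|/R}-\epsilon,0),\qquad g(x)=\sum_n\varphi(n)\cos(\xi u^nx).$$
Then $\varphi$ vanishes for $|n|\ge L$, and $|g|\le\Phi$.

*Step 2: Its variance.* The frequencies may nearly coincide. We therefore use the majorant principle (Montgomery 1994, chap. 7) in place of orthogonality. The function $\Lambda(x)=\max(1-|x|,0)$ has Fourier transform satisfying $\hat\Lambda(0)=1$ and $0\le\hat\Lambda(t)\le4/t^2$. When $W=\int g^2\Lambda$ is expanded, every term is nonnegative. Thus $W\ge\varphi(0)^2/2\ge1/8$.

Every frequency is at least $2/\epsilon$, so $|\int g\Lambda|\le\Phi\epsilon^2\le1/R$. Since $\pi_r\ge c\Lambda$, we obtain
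$$\operatorname{var}g\ge c\Big\{W-\Big(\int g\Lambda\Big)^2\Big\}\ge cW/2.$$

Now suppose that $G=\sum_n\psi(n)\cos(\xi u^nx)$ with $|\psi|\le\varphi$. Termwise comparison gives $\int G(x)^2\Lambda(x-m)\,dx\le W$ for every integer $m$. These translates of $\Lambda$ sum to 1, and $\pi_r$ decays exponentially. Hence
$$\int G^2\pi_r\le CW. \tag{12}$$

*Step 3: The expansion step.* For $i$ and $j$ in the same cluster, (11) gives
$$g(t_jt_i^{-1}x)-g(x)=\sum_{n\in\mathcal B}\{\varphi(n-e)-\varphi(n)\}\cos(\xi u^nx)+O(\epsilon\Phi)$$
uniformly in $x$. The coefficients have modulus at most $4\{\varphi(n)+\epsilon\}/R$. By (12),
$$\mathcal D_{ij}(g)\le CW/R^2+C\epsilon^2\Phi^2\le CW/R^2.$$

For $i$ and $j$ in different clusters, let $t_i$ have the larger absolute slope and substitute $x=t_i(w)$. Then
$$\mathcal D_{ij}(g)\le4\Phi^2\int\min\{\pi_r(x),C\epsilon^4\}\,dx\le C\Phi^2\epsilon^2\int\sqrt{\pi_r}\le CW/R^2.$$
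Thus $\mathcal D(g)\le C_NW/R^2$ by (2).

*Step 4: The DA step.* The Lipschitz constant of $g$ is at most $\Phi\xi A$, so $E\operatorname{var}(g|\theta)\le(\Phi\xi A)^2\delta$. Also,
$$\log(R\Phi\xi A)\le C_NR^k(\log R)^{k+1}.$$
Take $R=\lfloor c_N\mathcal L_\delta^{1/k}(\log\mathcal L_\delta)^{-(k+1)/k}\rfloor$ with $c_N$ small. If this $R$ is below the required constant, then the theorem follows from $\tau_p\ge1$. Otherwise $E\operatorname{var}(g|\theta)\le R^{-2}$, and (3) gives $\tau_p\ge c_NR^2$. Finally, $2(k+1)/k\le3$. ∎

### 5.2 An Affine Prior That Attains the Exponent

To match Theorem 3, we need slopes for which (11) fails at all but enormous frequencies. The following lemma supplies them. Its induction resembles the usual bound on the number of zeros of a polynomial on a grid (Schwartz 1980), carried out modulo 1.

**Lemma 4.** Let $k\ge1$, let $L\ge\max(4,k)$ be even, and put $P=32L^2L!$. There are $u_1,\dots,u_k>1$ with the following two properties.

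1. For all $n\in\{0,\dots,L-1\}^k$, we have $u^n\le2$.
2. For every real $\beta$ with $1/4\le|\beta|\le\exp\{(L/2)^{k+1}-1\}$, a proportion at least $2^{-k}$ of these $n$ satisfy $\langle\beta u^n\rangle\ge P^{-2^{k+1}}/4$.

*Proof.* Let $Q=(L-1)!$, $\rho_0=1/P$, and $Y_0=1/2$. Define recursively
$$\epsilon_i=\frac{\rho_{i-1}}{16LY_{i-1}},\qquad u_i=e^{\epsilon_i},\qquad \rho_i=\frac{\rho_{i-1}^2}{P},\qquad Y_i=\frac{Y_{i-1}}{Q\,\epsilon_i^{L/2}} .$$
By induction, $2PY_i\ge(2PY_{i-1})^{L/2}\ge P$. Hence $Y_i\ge1/2$ and $\epsilon_i\le1/(8LP)$, which gives the first property. Since $\log P\ge L$,
$$\log Y_k\ge\{(L/2)^k-1\}\log P-\log2\ge(L/2)^{k+1}-1.$$

Also $\rho_k\ge P^{-2^{k+1}}$. It therefore suffices to prove the following claim for $0\le i\le k$: if $|\beta|\le Y_i$, then
$$\langle\beta u_1^{n_1}\cdots u_i^{n_i}\rangle\ge\rho_i\min(|\beta|,1) \tag{13}$$
for a proportion at least $2^{-i}$ of the vectors $(n_1,\dots,n_i)$.

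The claim is clear for $i=0$. For $i\ge1$, put $\beta_d=\beta Q\epsilon_i^d/d!$, and let $d\ge0$ be the least integer with $|\beta_d|\le Y_{i-1}$. The definition of $Y_i$ gives $d\le L/2$. If $d=0$, then $|\beta_d|\ge|\beta|$. If $d\ge1$, then $|\beta_d|>Y_{i-1}\epsilon_i/L$ by minimality. In both cases,
$$s:=\min(|\beta_d|,1)\ge\frac{\rho_{i-1}}{16L^2}\min(|\beta|,1).$$

By the induction hypothesis, $\langle\beta_d\lambda\rangle\ge\rho_{i-1}s$ for a proportion at least $2^{-(i-1)}$ of the products $\lambda=u_1^{n_1}\cdots u_{i-1}^{n_{i-1}}$. Fix such a $\lambda$, take any distinct $m_0,\dots,m_d\in\{0,\dots,L-1\}$, and let
$$c_l=Q\Big/\prod_{l'\ne l}(m_l-m_{l'}).$$
The denominator divides $m_l!\,(L-1-m_l)!$, which divides $Q$. So the $c_l$ are integers, and $\sum_l|c_l|\le L!$.

The mean value theorem for divided differences gives
$$\sum_lc_l\,\beta\lambda u_i^{m_l}=\beta_d\lambda e^{\epsilon_i\zeta}\quad\text{for some }\zeta\in[0,L].$$
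The right side differs from $\beta_d\lambda$ by at most
$$4\epsilon_iL|\beta_d|\le8\epsilon_iLY_{i-1}s=\rho_{i-1}s/2.$$
Its distance from the integers is therefore at least $\rho_{i-1}s/2$. Because the $c_l$ are integers,
$$\max_l\langle\beta\lambda u_i^{m_l}\rangle\ge\frac{\rho_{i-1}s}{2\,L!}\ge\rho_i\min(|\beta|,1).$$
Thus, for this $\lambda$, at most $d\le L/2$ values of $n_i$ violate (13). This completes the induction. ∎

**Theorem 4.** Under Conditions (a) and (b), for every $N\ge3$ there is a prior on $N$ affine maps with
$$\mathcal E_H\le C_N\,\mathcal L_h^{2/(N-1)}(\log\mathcal L_h)^2\,\mathcal E_p .$$

*Proof.* Put $k=N-2$. Let $\ell=2^{-m}$, where the integer $m\ge1$ will depend only on $N$ and the constants in Condition (a). We may assume $h\le\ell$. Let $L$ be the least even integer not below $\max\{4,k,2\mathcal L_h^{1/(N-1)}\}$. Take $P$ and $u_1,\dots,u_k$ from Lemma 4, and set
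$$R=m+3+\lceil2^{k+1}\log_2P\rceil .$$
We use the uniform prior on
$$t_1(x)=x,\quad t_2(x)=x/2,\quad t_3(x)=u_1x+1,\quad t_{i+2}(x)=u_ix\quad(2\le i\le k).$$

*Step 1: Short compositions.* Write $\Delta=\mathcal D(g)^{1/2}$. Applying (2) to the pairs $(1,j)$ shows that each atom $t$ satisfies
$$\|g\circ t-g\|_K\le C_{N,K}\,\Delta\quad\text{for every }K. \tag{14}$$
All slopes lie in $[1/2,2]$. By the triangle inequality and a change of variable, (14) extends to compositions of a bounded number of atoms and their inverses. Now $t_3t_2t_3^{-1}t_2^{-1}(x)=x+1/2$. So (14) holds for $x\pm1$, for $2x$, and for each $u_ix$, including $i=1$.

*Step 2: Long compositions.* Let $G$ be the function of period 1 that equals $g$ on $[0,1)$. By (14), both $\|G-g\|_{10}$ and $\|G(2\,\cdot)-G\|_{L^2[0,1]}$ are at most $C_N\Delta$. Doubling modulo 1 preserves Lebesgue measure, so telescoping gives
$$\|G(2^R\cdot)-G\|_{L^2[0,1]}\le C_NR\Delta.$$
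Because $G(2^R\cdot)$ has period $2^{-R}$, it follows that $\omega(a)\le C_NR\Delta$ for all $a\in2^{-R}\mathbb Z\cap[0,1]$.

Next, let $\lambda=u^n$ with $n\in\{0,\dots,L-1\}^k$. All partial products of $\lambda$ lie in $[1,2]$, so telescoping gives $\|g(\lambda\,\cdot)-g\|_{10}\le C_NL\Delta$. Substituting $x=\lambda x'$ in the definition of $\omega(\lambda a)$, and using $L\le R$, we obtain for the same $a$
$$\omega(\lambda a)\le\sqrt2\,\{2\|g(\lambda\,\cdot)-g\|_{10}+\omega(a)\}\le C_NR\Delta. \tag{15}$$

*Step 3: Frequencies.* Let $J=\ell2^{R-1}$, so that $J\ge4P^{2^{k+1}}$. Let $\mu$ be the law of $j2^{-R}u^n$, where $j\in\{0,\dots,J-1\}$ and $n\in\{0,\dots,L-1\}^k$ are independent and uniform. Then $\mu$ is supported on $[0,\ell]$. By (5) and (15), $\Omega\le C_NR^2\{\mathcal D(g)+v\}$.

To verify (7), we use the inequality
$$\frac1J\sum_{j<J}|e^{2\pi ijt}-1|^2\ge c\min(1,J^2\langle t\rangle^2).$$
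It follows from the terms $j\le J/2$ when $J\langle t\rangle\le1$, and from summing the geometric series otherwise. Apply it with $t=\beta u^n$, where $\beta=2^{-R}\xi/2\pi$. There are three cases.

- If $|\beta|\le1/4$, then $J\langle\beta u^n\rangle\ge J|\beta|=\ell|\xi|/4\pi$ for all $n$.
- If $1/4\le|\beta|\le1/h$, then Lemma 4 applies by the choice of $L$. It gives $J\langle\beta u^n\rangle\ge1$ for a proportion at least $2^{-k}$ of the $n$.
- If $|\beta|>1/h$, then $h|\xi|>1$.

Hence (7) holds with $\eta=c2^{-k}$, which does not depend on $\ell$.

*Step 4: Tails.* Choose $K\ge2$ with $e^{-\kappa K/2}\le1/8$. Then $\pi_r(x)\le\pi_r(x/2)/8$ for $|x|\ge K$. Comparing $g(x)$ with $g(x/2)$ and using (2), we get
$$\int_{|x|\ge K}g^2\pi_r\le4N\mathcal D(g)+\frac12\int_{|x|\ge K/2}g^2\pi_r .$$
So $\int g^2\pi_r\le C\|g\|_K^2+C_N\mathcal D(g)$. By (14) for integer shifts, $\|g\|_K^2\le C\|g\|_4^2+C_N\mathcal D(g)$. These bounds also apply to $g$ minus a constant, and hence $\operatorname{var}(g|r)\le CV(g)+C_N\mathcal D(g)$.

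Lemma 3 now gives
$$\operatorname{var}(g|r)\le C_N\ell^{-2}R^2\{\mathcal D(g)+v\}+C_N\ell^2\operatorname{var}(g|r),$$
with $C_N$ independent of $m$ and $L$. Fix $m$ so that $C_N\ell^2\le1/2$. Then (6) holds with $\Psi=C_NR^2$, and $R\le C_NL\log L\le C_N\mathcal L_h^{1/(N-1)}\log\mathcal L_h$. ∎

### 5.3 Three Möbius Maps

We need the following special case of Theorem A of Boutonnet et al. (2017).

*Local spectral gap.* Let $\Gamma$ be a dense subgroup of $\mathrm{PSL}_2(\mathbb R)$ whose elements have rational entries. Let $B\subset\mathrm{PSL}_2(\mathbb R)$ be compact with nonempty interior. Then there are a finite set $\Gamma_0\subset\Gamma$ and a constant $C_0$ such that, for every $G\in L^2(\mathrm{PSL}_2(\mathbb R))$ with $\int_BG=0$,
$$\|G\|_{L^2(B)}\le C_0\sum_{\gamma\in\Gamma_0}\|G(\gamma\,\cdot)-G\|_{L^2(B)}. \tag{16}$$
Integrals are taken with respect to Haar measure.

The obstacle to using (16) is that a composition of Möbius maps can pass through infinity, near which $\pi_r$ gives almost no control. The particular maps below satisfy a relation that lets us go around this point.

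**Theorem 5.** Under Condition (a) alone, the uniform prior on $x$, $x+1/2$, and $-1/x$ satisfies $\mathcal E_H\le C\mathcal E_p$.

*Proof.* Let $U(x)=x+1/2$ and $S(x)=-1/x$, and let $\Gamma$ be the group that they generate. Direct calculation gives $U^4SUSU^4S(x)=4x$. So $\Gamma$ contains all dyadic translations and their conjugates by $S$. The real translations and their conjugates by $S$ generate $\mathrm{PSL}_2(\mathbb R)$, so $\Gamma$ is dense.

*Step 1: Avoiding infinity.* Suppose that $\gamma\in\Gamma$ and that both $x$ and $\gamma(x)$ are finite. We claim that $\gamma$ can be written as a word in $S$ and $U^{\pm1}$ whose path from $x$ stays finite.

Take any word for $\gamma$. Each stay of its path at infinity begins and ends with the letter $S$. It thus corresponds to a subword equal to $SU^mS=(SUS)^m$, applied at the point 0. We have the relation
$$SUS=U^{-4}SUSU^4SUSU^{-4},$$
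both sides being the map $2x/(2-x)$. The successive factors on the right side carry 0 through
$$-2,\quad \tfrac12,\quad 1,\quad -1,\quad 1,\quad -1,\quad -\tfrac12,\quad 2,\quad 0 .$$
Substituting this word, or its inverse, removes every stay at infinity. This proves the claim.

On a small neighborhood of $x$, the partial compositions of such a word are bounded, and their derivatives are bounded above and below. By Condition (a), (2), and the triangle inequality, the integral of $(g\circ\gamma-g)^2$ over this neighborhood is at most a constant times $\mathcal D(g)$. Put $I=[-4,4]$. Compactness gives
$$\int_{I\cap\gamma^{-1}I}(g\circ\gamma-g)^2dx\le C_\gamma\mathcal D(g). \tag{17}$$

Define $\tilde g$ on the projective line to be $g$ on $I$ and $g\circ S$ off $I$. Since $S$ maps the complement of $I$ into $I$, applying (17) to $\gamma$ and to $S\gamma$ yields
$$\|\tilde g\circ\gamma-\tilde g\|_4^2\le C_\gamma\mathcal D(g). \tag{18}$$

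*Step 2: Lifting to the group.* Let $Q_0$ be a compact neighborhood of the identity in the stabilizer of 0. Let $B$ consist of the maps $x+q(\cdot)$ with $x\in I$ and $q\in Q_0$. By left invariance, Haar measure on $B$ is the product of $dx$ and a measure on $Q_0$.

Subtract a constant so that $\int_Ig=0$, and put $G(\alpha)=\tilde g(\alpha(0))$. This function is locally square integrable. It may be set to zero outside a large compact set without affecting (16). From (16) and (18),
$$V(g)^{1/2}\le C_0\sum_{\gamma\in\Gamma_0}\|\tilde g\circ\gamma-\tilde g\|_4\le C\mathcal D(g)^{1/2}.$$
The set $\Gamma_0$ and the words used in Step 1 do not depend on the model. Lemma 2 with $\ell=1/2$ now gives $\operatorname{var}(g|r)\le C\mathcal D(g)$, which proves (6). ∎

### 5.4 Consequences

*Proof of Corollary 1.* In the example there is a single orbit, so $\tau_H=1$. The density of $x$ is standard normal and satisfies Condition (a) with absolute constants. Also, $\delta=\operatorname{var}(x|\theta)=1/T$. The complete-data posterior is $\mathrm N(\mathbf y-\sqrt D\,x,1)$, so Condition (b) holds with $h=T^{-1/2}$. Now apply Theorems 1–5. ∎

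*Remark 2.* The upper bounds also control Monte Carlo error. For a reversible chain, the asymptotic variance $\sigma^2(F)$ satisfies
$$\sigma^2(F)+\operatorname{var}F=2\sup_{F'}\{2\operatorname{cov}(F,F')-\mathcal E(F')\}.$$
Hence $\mathcal E_H\le\Psi\mathcal E_p$ implies $\sigma_p^2(F)+\operatorname{var}F\le\Psi\{\sigma_H^2(F)+\operatorname{var}F\}$ for every square-integrable $F$.

## 6. AN APPLICATION: PROBIT REGRESSION

Consider the latent-variable sampler of Albert and Chib (1993), with $n$ observations, a design matrix $X$ of full column rank, and a flat prior. The responses confine $\mathbf z\in\mathbb R^n$ to an orthant. Assume that the data are not separated, in the sense that the closed orthant meets the column space of $X$ only at 0. This forces $n\ge2$.

Let $\hat\theta$ and RSS be the least squares estimate and the residual sum of squares computed from $\mathbf z$. By homogeneity and compactness, the supremum $\rho$ of $|X\hat\theta|/\sqrt{\mathrm{RSS}}$ over the orthant is finite.

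The posterior density of $\mathbf z$ is proportional to $\exp(-\mathrm{RSS}/2)$ on the orthant. So $\mathrm{RSS}\sim\chi_n^2$, independently of $r=\mathbf z/\sqrt{\mathrm{RSS}}$. Put
$$s=\sqrt{2/n},\qquad x=s^{-1}\log(\mathrm{RSS}/n).$$
Translating $x$ amounts to rescaling $\mathbf z$, so our Haar algorithm is the probit algorithm of Liu and Wu (1999).

The derivative of $\log\pi_r$ is $-(e^{sx}-1)/s$. Since $s\le1$, it is at most $-1$ for $x\ge1$, at least $1/2$ for $x\le-1$, and at most $|x|e^{|x|}$ in modulus. Condition (a) therefore holds with absolute constants.

The complete-data posterior is $\mathrm N\{\hat\theta,(X'X)^{-1}\}$, and $|\partial(X\hat\theta)/\partial x|\le e^5\rho$ for $|x|\le10$. So Condition (b) holds with $h=1/(1+e^5\rho)$. Theorems 2 and 5 give the following result.

**Corollary 2.** There is an absolute constant $C$ such that, for every such dataset:

1. for each $N\ge2$, some prior on $N$ scale factors has $\tau_p\le C(1+\rho)^{2/N}\tau_H$;
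2. the three maps of Theorem 5, applied to $x$, have $\tau_p\le C\tau_H$.

## 7. DISCUSSION

Earlier comparisons of PX-DA algorithms say which of two priors is better. The results here measure the loss from a given number of atoms. They also differ from the multiproposal bounds of Pozza and Zanella (2024), which compare several proposals with a single proposal drawn from their average. In our problem, increasing $N$ enlarges the set of available moves. The gain comes from the way these moves combine over many iterations.

The closest results in the theory of expanders are those of Klawe (1984) and Jimbo and Maruoka (1987), who studied graphs defined by affine maps, the latter by Fourier methods. The exponent $2/(N-1)$ parallels the behavior of random walks on the free metabelian group with $N-1$ generators (Saloff-Coste and Zheng 2015). Theorems 3 and 4 show that affine maps of the line attain this exponent at a prescribed resolution and cannot improve on it. We have not found this in the literature. In Theorem 5, the essential analytic input is due to Boutonnet et al. (2017). What we add is the reduction to three explicit maps and the passage to light-tailed densities.

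Several limitations remain:

- We have treated only one-dimensional orbits.
- The affine bounds differ by a power of $\log\log T$.
- For $N=2$, we have determined the optimum only among translations.
- The lower bounds concern one finite set that is independent of $\theta$ and reused at every iteration. They do not apply to Metropolis steps with continuous proposals.
- The constant in Theorem 5 is not explicit, and the slopes $u_i$ in Theorem 4 are extremely close to 1. These constructions show what is possible, and we have not tested them numerically.

When the Haar draw is cheap, it remains preferable to any finite prior. When only a few transformations can be enumerated, the group from which they are chosen determines whether the loss is polynomial, polylogarithmic, or bounded.
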